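# On the Cost of Composing Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a class $\mathcal C$ is exactly learnable with $q$ equivalence queries, and any $m$ of its concepts cut the domain into $O(m^v)$ cells. To learn $F=f(g_1,\ldots,g_m)$, with $f$ arbitrary and $g_i\in\mathcal C$, one has to fill in the table of $f$ and to locate the $g_i$. With unbounded time these costs add: $O(m^v+qm\log m)$ queries suffice. In the published polynomial time composition theorems they multiply. We ask whether they must.

For axis-parallel halfspaces on a $d$-dimensional grid of side $n$ they need not. We give a deterministic polynomial time algorithm that asks $\tilde O(m^d+m^{d/2}\log n)$ queries, compared with $O(m^d\log n)$ for the algorithm of Maass and Warmuth. In the plane this is optimal up to logarithmic factors, even among learners with unbounded time. The algorithm tolerates false counterexamples. Under the noisy XOR assumption, the exponent $d/2$ is optimal in every dimension for polynomial time algorithms with this tolerance.

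For general classes they must. Assuming local pseudorandom generators, for every $v\ge2$ and $\epsilon>0$ we construct a properly learnable class of constant VC-dimension for which polynomial time composition requires $q\,m^{v-\epsilon}$ queries.

## 1 Introduction

A composition theorem turns a learning algorithm for a class $\mathcal C$ into one for the functions $f(g_1,\ldots,g_m)$, where $g_1,\ldots,g_m\in\mathcal C$ and $f$ is any boolean function. Ben-David, Bshouty and Kushilevitz [BBK97] proved such a theorem for exact learners that use constant space. Bshouty [B98] removed the space restriction. He showed that if $\mathcal C$ is efficiently learnable with $q$ equivalence queries from a class $\mathcal H$ of constant VC-dimension, then the compositions are efficiently learnable with $(2mq)^{\text{VC-dim}(\mathcal H)\text{VC-dim}(\mathcal H^\perp)}$ queries. Bshouty and Mazzawi [BM06] later combined composition with attribute-efficient learning.

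The learner has two tasks. It must learn the value of $f$ on each of the $O(m^v)$ cells defined by $g_1,\ldots,g_m$; this is the source of the lower bound in [B98]. It must also locate each $g_i$, which by itself costs $q$ queries. The Halving algorithm [L88] pays roughly the *sum* of these costs. The efficient algorithms pay at least the *product* $qm^v$, as if the table had to be learned again whenever the $g_i$ become known more precisely. In this paper we ask whether polynomial time forces this loss.

We first consider the best studied geometric case, in which the $g_i$ are axis-parallel halfspaces in $\{0,\ldots,n-1\}^d$ and $d$ is constant. Here $v=d$ and $q=\Theta(\log n)$. These objects are learnable in polynomial time [BGGM98]. The best published bound we know is $O(m^d\log n)$. It follows from the algorithm of Maass and Warmuth [MW98], which learns a union of $k$ boxes with $O(kd\log n)$ queries. We show that
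$$\tilde O\big(m^d+m^{d/2}\log n+E\big)$$
queries suffice when $E$ counterexamples are false. Throughout, $\tilde O$ hides a constant power of $\log(m\log n)$. Up to this factor the saving is $\min(m^{d/2},\log n)$, and for $d=2$ we attain the sum.

We then show that the exponent $d/2$ belongs to the problem. Under the noisy XOR assumption, it cannot be lowered by any polynomial time algorithm with the same dependence on $E$, even if $m^d$ is replaced by a larger polynomial. Assuming local pseudorandom generators, the exponent must tend to infinity with $d$ even when $E=0$. These lower bounds also hold for objects bounded by arbitrary hyperplanes, the main application in [BBK97, B98]. Our algorithm does not cover that larger class, and we do not determine the exact exponent for $E=0$ and $d\ge3$.

For general classes we prove that essentially the whole product is necessary. Assuming local pseudorandom generators, there are classes satisfying all the hypotheses of [B98], with $\mathcal H=\mathcal C$, for which polynomial time composition needs $q\,m^{v-\epsilon}$ queries even though every counterexample is true. For $q\approx m^{v-1}$ this separates $O(m^v\log m)$ from $m^{2v-1-\epsilon}$.

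Polynomial gaps between efficient and unrestricted learners are known for other problems [DGR99, DLS13, BKST25]. Here the gap concerns the composition step: it is measured against the cost of an efficient learner for $\mathcal C$. The use of random constraint problems and local generators for hardness of learning follows [DLS13, DV21]. Instances that disclose some secrets while hiding the next one go back to Blum [Blu94]. Our algorithm uses on-line prediction of local functions [HKS12, Chr14] as a tool. Its new ingredient is a short *signature* for each interval on an axis. The $d$ signatures of a point locate an earlier example from the same cell, however far the search for the boundaries has progressed in the meantime.

**Organization:** Section 2 contains the definitions, the assumptions and the prediction lemma. Section 3 gives the algorithm and the lower bound for axis-parallel halfspaces. Section 4 gives the lower bound for general classes, and Section 5 proves the prediction lemma.

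## 2 Preliminaries

Logarithms are to base 2 and $[N]=\{1,\ldots,N\}$. Boolean values are written $0,1$ or $+1,-1$, as convenient.

### 2.1 Composition and the Dual Class

For a class $\mathcal C$ of boolean functions on $X$ and $m\ge2$, let $\mathcal C^m$ be the class of all $f(g_1,\ldots,g_m)$ with $g_i\in\mathcal C$ and $f$ arbitrary. A *cell* of $g_1,\ldots,g_m$ is a maximal nonempty set on which $(g_1(x),\ldots,g_m(x))$ is constant. Let $\Gamma(m)$ be the largest number of cells of $m$ members of $\mathcal C$. If $\Gamma(m)=O(m^v)$ for a constant $v$, then the dual class $\mathcal C^\perp$ has constant VC-dimension. So does $\mathcal C$, since $\text{VC-dim}(\mathcal C)<2^{\text{VC-dim}(\mathcal C^\perp)+1}$ [A83].

### 2.2 The Learning Models

In exact learning [A88, L88] the learner presents a hypothesis to an equivalence oracle. The oracle either answers "YES", in which case the hypothesis equals the target $F$, or returns a counterexample $(x,y)$, where $y=F(x)$ differs from the value of the hypothesis at $x$. The learner continues until it receives "YES".

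We also allow false counterexamples, as in [Aue93]. A *lie* is a pair $(x,y)$ in which $y$ differs both from the hypothesis and from $F(x)$. The number of lies is denoted by $E$ and is unknown to the learner. The answer "YES" is always true. Unless $E$ is mentioned, $E=0$.

A learner runs in *polynomial time* if its hypotheses are circuits, each produced in time polynomial in $m$, $\log|X|$ and the number of earlier queries. Our lower bounds also hold for the expected number of queries of randomized learners.

The following is a standard application of the Halving algorithm; see [AL99, BPS09, GGKM21] for similar arguments.

**Claim 1** *If $\mathcal C$ has a deterministic learner that asks $q$ queries, then with unbounded time $\mathcal C^m$ is learnable with $O(\Gamma(m)+qm\log m)$ queries.*

**Proof:** Let $s=\Gamma(m)$ and $T\ge\max(q,s)$. An expert is given by sets $D_1,\ldots,D_m\subseteq[T]$ of size at most $q$ and a set $D_0\subseteq[T]$ of size at most $s$. It keeps $m$ copies of the learner and a table, initially zero. On the $t$th point it evaluates the $m$ hypotheses. If $t\in D_i$ it flips the $i$th value and passes the point to copy $i$ as a counterexample. It predicts the table entry of the resulting vector, after flipping that entry if $t\in D_0$.

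On every sequence of $T$ points some expert agrees with $F$. If we always query the majority of the experts that have not erred, then receiving $T$ counterexamples implies $2^T\le(eT/q)^{qm}(eT/s)^s$. This fails for some $T=O(s+qm\log m)$. □

### 2.3 Axis-Parallel Halfspaces

Fix $d\ge2$ and let $X=\{0,\ldots,n-1\}^d$ with $n\ge2$. Let $\mathrm{AP}$ be the class of functions $[x_a\ge\theta]$, where $a\in[d]$ and the *threshold* $\theta$ is an integer. A member of $\mathrm{AP}^m$ is an arbitrary two-coloring of a grid with at most $(m/d+1)^d\le m^d$ cells.

For $n\ge m^2$, every learner for $\mathrm{AP}^m$ needs $\Omega(m^d+m\log n)$ queries. The first term comes from the colorings of one fixed grid. For the second, place one threshold in each of $m$ disjoint strips and take their parity. This gives $m$ independent binary searches.

### 2.4 Hardness Assumptions

A *source* is a distribution on triples $(z,\omega,y)$, samplable by circuits of size $poly(k)$, where $z\in\{0,1\}^k$ is a uniform *seed* and $y\in\{0,1\}^s$. It is *pseudorandom* if circuits of size $poly(k)$ have advantage $o(1)$ in distinguishing $(\omega,y)$ from $(\omega,y')$, where $y'$ is uniform and independent of $\omega$.

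**Assumption XOR.** *Let $d\ge3$ and $\epsilon,c>0$ be constants. Let $\omega$ be a list of $\lfloor k^{d/2-\epsilon}\rfloor$ independent uniform $d$-tuples of distinct indices. Let $y_t$ be the XOR of the bits of $z$ in the $t$th tuple, flipped independently with probability $\log^{-c}k$. This source is pseudorandom.*

**Assumption PRG.** *For every integer $c$ there are a constant $L$ and maps $G_k:\{0,1\}^k\to\{0,1\}^{k^c}$, in which each output reads $L$ inputs, such that the source with $y=G_k(z)$ and $\omega$ empty is pseudorandom.*

The first is the noisy XOR, or sparse LPN, assumption. It originates in [Fei02, Ale03]; see [KMOW17, BBTV24] for evidence. The second asserts that local generators of polynomial stretch exist. The usual candidate is Goldreich's [Gol00]; see [DV21].

### 2.5 Prediction of Local Functions

Let $\Sigma$ be an alphabet whose size is a power of 2, and let $A=|\Sigma|^d$. In each round of the *local prediction game* the player receives a tuple of *variables* $(i_1,\ldots,i_d)\in[N]^d$ and a function $\phi:\Sigma^d\to\{\pm1\}$. It predicts a sign and then receives a label $y\in\{\pm1\}$. The tuple, the function and the label are arbitrary in each round.

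**Lemma 1** *There are a constant $c_0=c_0(d)$ and a deterministic player LOC with the following property. Let $N,K\ge2$ and $K\ge c_0A^4N^{d/2}\log^2K$. If LOC plays $K$ rounds and is wrong in all of them, then for all maps $\sigma_1,\ldots,\sigma_d:[N]\to\Sigma$ there are at least $K/4$ rounds in which*
$$\phi(\sigma_1(i_1),\ldots,\sigma_d(i_d))\ne y.$$
*LOC runs in time polynomial in $K$.*

For even $d$ this is essentially contained in [HKS12, Chr14]. For odd $d$ it is an on-line form of the refutation argument of Abascal, Guruswami and Kothari [AGK21]. We use it only as a tool, and give a proof in Section 5.

## 3 The Composition Theorem for Axis-Parallel Halfspaces

**Theorem 2** *For every constant $d\ge2$ there is a deterministic algorithm that, given $m$ and $n$, learns $\mathrm{AP}^m$ with*
$$\tilde O\big(m^d+m^{d/2}\log n+E\big)$$
*equivalence queries. Each hypothesis is computed in time $poly(m,\log n)$ and belongs to $\mathrm{AP}^{m'}$, where $m'=O(m\log(m\log n))$.*

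We first fix the parameters. For a power of two $\Lambda\ge2$, put $\Sigma=\{0,\ldots,\Lambda-1\}^2$, so that $A=\Lambda^{2d}$, and let
$$J=32m\Lambda,\qquad \kappa=96d\Lambda,\qquad N=3\kappa J,\qquad h=\lceil 3c_0A^4N^{d/2-1}\Lambda^2\rceil,$$
$$K=J\kappa h,\qquad H=\lceil\log n\rceil+\lceil16m^dA/K\rceil,\qquad T=HK.$$
Then
$$T=O\big(\Lambda^{2d}m^d+\Lambda^{9d+2}m^{d/2}\log n\big).$$
We can therefore choose $\Lambda=O(\log(m\log n))$ with $T+2<2^\Lambda$. Since $K=Nh/3$ and $\log K<\Lambda$, Lemma 1 applies.

For each axis $a$ the algorithm keeps a set $P_a\subseteq\{0,\ldots,n\}$ of *marks*. It also keeps a partition of $[0,n)$ into intervals $[l,r)$ whose endpoints are marks. A counterexample $x$ *hits* the interval containing $x_a$. We need three definitions.

* *Splitting.* After $\kappa h$ hits, an interval $[l,r)$ is split. If $r=l+1$, it is replaced by a new copy of itself. If there are marks strictly between $l$ and $r$, it is cut at a median one. Otherwise it is cut at $\lfloor(l+r)/2\rfloor$, which becomes a mark. New intervals start with no hits.
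* *Variables.* Each interval owns $\kappa$ variables of the local prediction game. The first is *current* during its first $h$ hits, the second during its next $h$ hits, and so on.
* *Extension.* For $\sigma=(\alpha,\beta)\in\Sigma$, the interval $I^\sigma$ is obtained from $I$ by moving the left endpoint $2^\alpha-1$ marks to the left and the right endpoint $2^\beta-1$ marks to the right, stopping at $0$ and $n$. This uses all present marks, including those that are not endpoints in the present partition.

The algorithm is in Figure 1.

> **Algorithm GRID.**
>
> 1. $Q\leftarrow$ the empty list. For every axis $a$, $P_a\leftarrow\{0,n\}$.
> 2. Repeat steps 3–8 $H$ times. Each repetition is a *phase*.
> 3. Reset the partition of every axis to one new interval $[0,n)$. Start a new copy of LOC.
> 4. Repeat steps 5–8 $K$ times. Each repetition is a *round*.
> 5. For every tuple $I_1,\ldots,I_d$ of intervals, one from each partition, let $\phi(\sigma_1,\ldots,\sigma_d)$ be the label of the last example of $Q$ in $I_1^{\sigma_1}\times\cdots\times I_d^{\sigma_d}$, or $+1$ if there is none. Color $I_1\times\cdots\times I_d$ with the prediction LOC would make on $\phi$ and the current variables of $I_1,\ldots,I_d$.
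> 6. Ask an equivalence query with this coloring. If the answer is "YES", halt. Otherwise let $(x,y)$ be the answer.
> 7. Let LOC play one round, with label $y$ and the input of step 5 for the box containing $x$. Append $(x,y)$ to $Q$.
> 8. Record the $d$ hits of $x$, and split the intervals that now have $\kappa h$ hits.
> 9. Goto 1.

Figure 1: *Algorithm GRID for learning* $\mathrm{AP}^m$.

In one phase each axis receives $K$ hits, so it undergoes at most $J$ splits. At most $1+2J\le3J$ intervals are created on it, and their variables can be numbered by elements of $[N]$ in order of creation. Each hypothesis belongs to $\mathrm{AP}^{dJ}$ and is computed in polynomial time.

Call one execution of steps 1–8 a *pass*. Fix a pass in which all $T$ queries receive counterexamples. We will show that it contains many lies. Within the pass marks are never removed, and $|P_a|\le T+2<2^\Lambda$.

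The thresholds of the target divide each axis into *slabs* $[\lambda,\rho)$. An interval is *pure* if it is contained in a slab. A round is *pure* if all $d$ intervals hit in it are pure.

**Claim 2** *At most $T/16$ rounds are not pure.*

**Proof:** Fix a threshold $\theta$ of the target, and count the intervals $[l,r)$ on its axis with $l<\theta<r$. In one phase they form a chain, each obtained from the previous one by a cut.

A median cut at least halves the number of interior marks, and a midpoint cut leaves none. So the chain contains at most $\Lambda$ median cuts.

A midpoint cut halves, rounding up, the gap between the two consecutive marks that surround $\theta$. Marks persist between phases, so the whole pass contains at most $\lceil\log n\rceil\le H$ such cuts.

The count is therefore at most $H(\Lambda+1)+H\le2H\Lambda$. Each interval is hit at most $\kappa h$ times, and there are at most $m$ thresholds. This gives at most $2mH\Lambda\kappa h=T/16$ rounds. □

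Let $I=[l,r)$ be a pure interval in the slab $[\lambda,\rho)$ of axis $a$. Its *signature* at a given moment is
$$\Big(\big\lfloor\log|P_a\cap[\lambda,l]|\big\rfloor,\ \big\lfloor\log|P_a\cap[r,\rho]|\big\rfloor\Big)\in\Sigma.$$
The algorithm does not know the signatures; they serve as the maps $\sigma_a$ of Lemma 1. The signatures of a round are taken at step 5. A pure round is *stale* if, on some axis, the signature of the interval hit differs from its signature in the round of the first hit of its current variable.

**Claim 3** *At most $T/16$ rounds are stale.*

**Proof:** Both entries of the signature of an interval are nondecreasing in time, so the signature changes fewer than $2\Lambda$ times. Each change affects at most one variable of the interval, and hence at most $h$ rounds. A phase has at most $3dJ$ intervals, so it has at most $6dJ\Lambda h=K/16$ stale rounds. □

Suppose the pure round $t$ has counterexample $x^t$, and hits intervals $I_1,\ldots,I_d$ with signatures $\sigma_1,\ldots,\sigma_d$. Define
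$$\mathrm{Box}_t=I_1^{\sigma_1}\times\cdots\times I_d^{\sigma_d}.$$
The *type* of the round consists of the cell of $x^t$ and the $d$ signatures. There are at most $m^dA\le T/16$ types. The next claim is the reason the table does not have to be learned again in each phase.

**Claim 4** *For a pure round $t$, $\mathrm{Box}_t$ is contained in the cell of $x^t$. It contains $x^s$ for every earlier pure round $s$ of the same type, including rounds of earlier phases.*

**Proof:** Fix an axis, and let $[\lambda,\rho)$ be the slab of $x^t$ on it. We treat left endpoints; right endpoints are symmetric. Call $|P_a\cap[\lambda,p]|$ the *rank* of a mark $p\ge\lambda$.

Let $\alpha$ be the first entry of the signature in round $t$. The left endpoint of the interval hit has rank $u$ with $2^\alpha\le u\le2^{\alpha+1}-1$. After extension its rank is $u-2^\alpha+1$, which lies between $1$ and $2^\alpha$. Since this is at least 1, the extended endpoint is at least $\lambda$.

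The left endpoint of the interval hit in round $s$ had rank at least $2^\alpha$ at that time, and ranks never decrease. So it is not to the left of the extended endpoint. □

**Claim 5** *The pass contains at least $T/(16(A+1))$ lies.*

**Proof:** In each phase, assign to each variable the signature of its interval in the round of the variable's first hit. Use any value if the interval is not pure or the variable is never hit. LOC is wrong in every round, because $y$ always differs from the hypothesis. By Lemma 1, in at least $T/4$ rounds of the pass the value of $\phi$ on this assignment differs from $y$.

Discard the rounds that are not pure, are stale, or are the first of their type. By Claims 2 and 3 and the bound on the number of types, at least $T/16$ rounds remain.

In a remaining round $t$, the assignment gives the true signatures, and by Claim 4 $\mathrm{Box}_t$ contains an earlier example. The value of $\phi$ is the label of the last such example. We say that $t$ *uses* this example. It lies in the same cell as $x^t$ and has the opposite label, so one of the two labels is a lie.

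Two rounds $t<t'$ of the same type cannot use the same example, since $x^t$ is more recent and lies in $\mathrm{Box}_{t'}$. An example lies in one cell, and $A$ types belong to that cell. So each lie accounts for at most $A+1$ of the remaining rounds. □

By Claim 5 the completed passes contain at most $16(A+1)E$ queries together. The last pass contains at most $T$. This proves Theorem 2. □

If $E=0$ and $m$ is unknown, Claim 5 lets us double our guess for $m$ after each completed pass. For $d=2$ the bound is $\tilde O(m^2+m\log n)$, which matches the unconditional lower bound of Section 2.3.

### 3.1 Lower Bound

All our lower bounds use the following oracle. Draw $B=poly(k)$ independent triples $(z^j,\omega^j,y^j)$ from a source. Suppose that points $x^j_1,\ldots,x^j_s$ are computed in polynomial time from $\omega^j$ and the *earlier* seeds $z^1,\ldots,z^{j-1}$. The *scanning oracle* goes once through the pairs $(x^j_t,y^j_t)$ in lexicographic order of $(j,t)$. It answers each query with the next pair on which the hypothesis disagrees. When the list is exhausted, it answers truthfully.

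**Claim 6** *If the source is pseudorandom, a learner that runs in time $poly(k)$ per query receives in expectation at least $(1/2-o(1))sB$ pairs from the list.*

**Proof:** Given a challenge $(\omega,y)$, choose $(j,t)$ uniformly. Sample the first $j-1$ triples, and use the challenge as $(\omega^j,y^j)$. Simulate the learner until the scan reaches position $(j,t)$, and accept if its hypothesis disagrees with that pair. If the learner exceeds its time bound or fails to produce a circuit, use the zero function. The simulation does not need $z^j$.

If $y$ is uniform, the test accepts with probability exactly $1/2$. If the challenge comes from the source, it accepts with probability equal to the expected number of pairs received, divided by $sB$. □

**Theorem 3** *Let $c$ be any constant, and let $n=n(m)$ satisfy $m^2\le n\le2^{m^c}$.*

1. *Assume XOR, and let $d\ge3$ and $\epsilon>0$. If a polynomial time learner for $\mathrm{AP}^m$ asks at most $p(m,n)+\tilde O(E)$ queries, then $p(m,n)\ge m^{d/2-\epsilon}\log n$ for all large $m$.*
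2. *Assume PRG. For every positive integer $e$ there is a $d$ such that every polynomial time learner for $\mathrm{AP}^m$ needs $m^e\log n$ queries for all large $m$, even when $E=0$.*

**Proof:** Let $k=\lfloor m/(2d)\rfloor$ and $B=\lfloor\log(n/k)\rfloor\ge\frac12\log n$. Given seeds $z^1,\ldots,z^B$, define for $i\in[k]$ and $j\in[B]$
$$\theta_i=(i-1)2^B+\sum_{l\le B}z_i^l2^{B-l},\qquad \xi_i^j=(i-1)2^B+\sum_{l<j}z_i^l2^{B-l}+2^{B-j}.$$
Both numbers lie in $[(i-1)2^B,i2^B)$. The number $\xi_i^j$ depends only on the earlier seeds, and $\xi_i^j>\theta_i$ if and only if $z_i^j=0$.

Consider the $2dk\le m$ halfspaces $[x_a\ge(i-1)2^B]$ and $[x_a\ge\theta_i+1]$. Their values at the point $(\xi^j_{i_1},\ldots,\xi^j_{i_d})$ determine every $i_a$ and every $z^j_{i_a}$, by a rule independent of $j$. So for each predicate $\psi:\{0,1\}^d\to\{0,1\}$ there is $F\in\mathrm{AP}^m$ with
$$F(\xi^j_{i_1},\ldots,\xi^j_{i_d})=\psi(z^j_{i_1},\ldots,z^j_{i_d})\quad\text{for all } j,i_1,\ldots,i_d.$$
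When the bit $y^j_t$ reads the seed positions $i_1,\ldots,i_d$, let $x^j_t$ be this point.

For part 1, let $\psi$ be XOR and $s=\lfloor k^{d/2-\epsilon/2}\rfloor$. The factor hidden in $\tilde O(E)$ is at most $\log^{c'}k$ for some constant $c'$. Take noise rate $\log^{-c'-1}k$. Only flipped labels can be lies, so the term $\tilde O(E)$ has expectation $o(sB)$. Claim 6 gives $p(m,n)\ge(1/2-o(1))sB$.

For part 2, take a generator with $k^{e+1}$ outputs and let $d$ be its locality. Let $\psi$ be the predicate used by the most outputs, and keep only these outputs. The source remains pseudorandom and has $s\ge k^{e+1}/2^{2^d}$. The scanning oracle never lies, and Claim 6 gives the bound. □

Since $c$ is arbitrary, an additive term $poly(m)$ does not help to evade either bound.

## 4 The Cost of Composition for General Classes

We now show that no analogue of Theorem 2 holds for all classes of constant VC-dimension. The classes below are built from a generator $G_k$, whose description is given to every learner.

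**Theorem 4** *Assume PRG. Let $v\ge2$ and $c\ge1$ be integers and let $\epsilon>0$. There is a family of classes $\mathcal C$, one for each $m$ in an infinite set, on domains with $\log|X|=poly(m)$, such that*

1. *$\Gamma(w)=O(w^v)$ for all $w\ge1$, with a constant that depends only on $v$ and $\epsilon$. In particular, $\mathcal C$ has constant VC-dimension.*
2. *$\mathcal C$ is exactly learnable from $\mathcal C$ in polynomial time with $q=m^c+O(1)$ queries.*
3. *Every polynomial time learner for $\mathcal C^m$ needs $q\,m^{v-\epsilon}$ queries for all large $m$.*

For $c=v-1$, Claim 1 gives $O(m^v\log m)$ queries with unbounded time, whereas polynomial time requires $m^{2v-1-\epsilon}$.

The difficulty is that the locality $L$ of the generator may be much larger than $v$. The embedding of Section 3.1 would then create about $m^L$ cells. We avoid this in two ways. We make many copies of each seed bit and let the outputs choose their copies by a polynomial design, as in [NW94]. We also let a concept respond only to points that carry its entire past.

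Let $a=\lceil v/\epsilon\rceil$. Take a generator $G$ with $k$ inputs, $k^{av+1}$ outputs and locality $L$; we may assume $L\ge v$. Let $r$ be a prime in $[k^a,2k^a]$. For large $k$ we have $r\ge L$ and $r^v\le k^{av+1}$. Keep $s=r^v$ outputs and index them by the polynomials $p$ of degree less than $v$ over $\mathbb F_r$. Let output $p$ read positions $i_1(p),\ldots,i_L(p)$, and define
$$U=[L]\times[k]\times\mathbb F_r,\qquad e_p=\{(\ell,i_\ell(p),p(\ell)):\ell\in[L]\}\subseteq U.$$
Distinct polynomials agree on fewer than $v$ points. Hence *any $v$ distinct elements of $U$ lie in at most one $e_p$*. For $u=(\ell,i,\gamma)\in U$ and a seed $z$, write $z[u]=z_i$.

Put $m=2|U|$ and $B=m^c$. A *history* is a sequence of seeds. The domain consists of the pairs $(p,\rho)$, where $\rho$ is a history of length $|\rho|<B$. For $u\in U$, $b\in\{0,1\}$ and a history $Z=(z^1,\ldots,z^B)$, let
$$g_{u,b,Z}(p,\rho)=1\iff u\in e_p,\quad \rho\text{ is a prefix of }Z,\quad\text{and}\quad z^{|\rho|+1}[u]=b.$$
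The class $\mathcal C$ consists of these functions and the zero function.

### 4.1 Analysis

**Claim 7** *For every $w\ge1$, $\Gamma(w)\le1+2(2^L+1)w^v$.*

**Proof:** The zero function creates no cells, so consider functions $g_{u_t,b_t,Z_t}$ for $t\in[w]$. For a point $(p,\rho)$ define
$$R=e_p\cap\{u_1,\ldots,u_w\},\qquad W=\{t: u_t\in R\text{ and }\rho\text{ is a prefix of }Z_t\}.$$
The vector of values at $(p,\rho)$ is determined by $R$ and $\rho$, and it is zero outside $W$. We count the nonzero vectors.

Fix $R$ and let $w_R=|\{t:u_t\in R\}|$. If one of two histories is a prefix of the other, their sets $W$ are nested. Otherwise they are disjoint. So the sets $W$ form a laminar family on $w_R$ elements, and at most $2w_R$ of them are nonempty.

Fix also a nonempty $W$. The histories that give $W$ are prefixes of a single $Z_t$, so they form a chain. If $\rho$ is not the longest of them, then all $Z_t$ with $t\in W$ continue $\rho$ with the same seed $z$. The vector is then determined by the at most $L$ bits $z[u]$, $u\in R$. The longest history gives one more vector. Thus $R$ contributes at most $2(2^L+1)w_R$ nonzero vectors.

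Finally, fix $t$. A set $R$ containing $u_t$ is determined by a sequence of $v-1$ of its elements, with repetitions allowed. If $|R|<v$, list all its elements. Otherwise list $v-1$ distinct elements other than $u_t$; together with $u_t$ they determine $e_p$. So at most $w^{v-1}$ sets $R$ contain $u_t$, and $\sum_Rw_R\le w^v$. □

**Claim 8** *$\mathcal C$ is learnable from $\mathcal C$ in polynomial time with $B+2L$ queries.*

**Proof:** First query the zero function. A counterexample $(p,\rho)$ shows that the target is some $g_{u,b,Z}$ with $u\in e_p$. This leaves $2L$ candidates for $(u,b)$. From now on, let $\rho$ be the longest history seen in a positive counterexample. It is a prefix of $Z$.

For a remaining candidate $(u,b)$, query $g_{u,b,Z'}$. Here $Z'$ begins with $\rho$, its next seed $z$ has $z[u]=b$, and all its later seeds have $z[u]\ne b$. If the counterexample is positive and has a longer history, update $\rho$. Otherwise discard the candidate.

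For the correct candidate, the hypothesis agrees with the target on all points with histories of length at most $|\rho|$, and is zero on the other points. So this candidate is never discarded. Besides the first and last queries, there are at most $B-1$ updates and $2L-1$ discards. □

**Claim 9** *Every polynomial time learner for $\mathcal C^m$ needs $(1/2-o(1))sB$ queries.*

**Proof:** Choose $Z=(z^1,\ldots,z^B)$ uniformly, and take the $m$ concepts $g_{u,b,Z}$ with $u\in U$ and $b\in\{0,1\}$. At the point
$$x^j_p=\big(p,(z^1,\ldots,z^{j-1})\big),$$
the concepts with value 1 are exactly those with $u\in e_p$ and $b=z^j[u]$. They determine $e_p$, and hence $p$, because $L\ge v$. They also determine the $L$ seed bits read by output $p$. So there is a function $f$ whose composition $F$ with these concepts satisfies $F(x^j_p)=G(z^j)_p$ for all $j$ and $p$.

The point $x^j_p$ depends only on the earlier seeds, and the scanning oracle never lies. Claim 6 gives the bound. □

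Since $m\le4Lk^{a+1}$, we have $s\ge k^{av}=\Omega(m^{v-v/(a+1)})$, and $v/(a+1)<\epsilon$. With $q=B+2L$, Claims 7, 8 and 9 prove Theorem 4. □

The function $f$ in Claim 9 does not depend on $Z$. So the lower bound holds even if $f$ is given to the learner.

## 5 Proof of the Prediction Lemma

We begin with a form of the matrix exponentiated gradient algorithm [TRW05, HKS12]. Vector norms are Euclidean and matrix norms are operator norms.

**Claim 10** *Let $\eta>0$. In round $t$ a player receives a real $D\times D$ matrix $Y_t$ with $\eta\|Y_t\|\le1/2$, outputs a real number $\pi_t$, and receives $c_t\in[-1,1]$. The player can ensure that, for all $u,w\in\{\pm1\}^D$,*
$$\sum_tc_t(u^TY_tw-\pi_t)\le\frac\eta2\sum_t\big(\|Y_tw\|^2+\|Y_t^Tu\|^2\big)+\frac{D\ln(2D)}\eta.$$

**Proof:** Let
$$X_t=\begin{pmatrix}0&Y_t\\Y_t^T&0\end{pmatrix},\qquad S_t=\sum_{s<t}\big(\eta c_sX_s-\eta^2c_s^2X_s^2\big),\qquad \pi_t=\tfrac12\mathrm{tr}(e^{S_t}X_t).$$
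The Golden–Thompson inequality states that $\mathrm{tr}\,e^{S+S'}\le\mathrm{tr}(e^Se^{S'})$ for symmetric $S,S'$. Together with $e^{x-x^2}\le1+x$ for $|x|\le1/2$, it gives
$$\mathrm{tr}\,e^{S_{t+1}}\le\mathrm{tr}\,e^{S_t}+2\eta c_t\pi_t.$$
Let $S$ be the final matrix and $z=(u,w)$. Then
$$2D+2\eta\sum_tc_t\pi_t\ \ge\ \mathrm{tr}\,e^S\ \ge\ e^{z^TSz/(2D)}\ \ge\ z^TSz+2D-2D\ln(2D),$$
where the last step uses the tangent to $e^x$ at $\ln(2D)$. Now substitute $z^TX_tz=2u^TY_tw$ and $z^TX_t^2z=\|Y_tw\|^2+\|Y_t^Tu\|^2$, and divide by $2\eta$. □

We call the left-hand side in Claim 10 the *regret*. If each $Y_t$ has a single nonzero entry, equal to 1, then over at most $K$ rounds with $\eta=\delta\le1/2$ the regret is at most
$$\delta K+D\ln(2D)/\delta.\tag{1}$$

**Claim 11** *Let $0<\delta\le1/2$, $N\ge2$ and $K\ge N^{d/2}$. In each of $K$ rounds a player receives $(i_{t,1},\ldots,i_{t,d})\in[N]^d$, outputs a real number $p_t$, and receives $c_t\in[-1,1]$. For a positive integer $C=C(d)$, the player can ensure that, for all $z_1,\ldots,z_d:[N]\to\{\pm1\}$,*
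$$\sum_tc_t\Big(\prod_az_a(i_{t,a})-p_t\Big)\le C\big(\delta K+\delta^{-3}N^{d/2}\log^2K\big).$$

**Proof:** For even $d$, split the tuple into two halves and use (1) with $D=N^{d/2}$.

For odd $d$ we use the squaring idea of [BM16] and the separation of frequent pairs from [AGK21]. Let $M=N^{(d-1)/2}$. Write the tuple as $(i,j,l)\in[N]\times[M]\times[M]$ and the product of signs as $\alpha_i\beta_j\gamma_l$. Put
$$R=\lceil\delta^{-2}\log K\rceil,\qquad b=\lceil\delta^{-2}M/\sqrt N\rceil\ge\delta^{-2}.$$
We divide the rounds among three players.

The first takes the rounds whose pair $(i,j)$ has already occurred at least $R$ times. There are at most $K/R$ such pairs. Number them as they appear, and regard $\alpha_i\beta_j$ as one sign. By (1) with $D=\lceil K/R\rceil+M$, the regret is $O(\delta K+\delta^{-1}M\log K)$. The second player treats in the same way the remaining rounds whose pair $(i,l)$ has already occurred at least $R$ times.

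The third takes all other rounds. For each $i$ it groups its rounds with that value of $i$ into consecutive batches of size $b$, the last possibly incomplete. Within a batch, each value of $j$ and each value of $l$ occurs at most $R$ times. In round $t$ it forms the $M^2\times M^2$ matrix
$$Y_t=\frac1b\sum_sc_s\,\mathbf e_{(j_t,j_s)}\mathbf e_{(l_t,l_s)}^T,$$
where $s$ ranges over the earlier rounds of the same batch and the $\mathbf e$'s are standard basis vectors.

The absolute values of the entries of $Y_t$ sum to at most $R/b$ in each row and each column, and to at most 1 in total. Hence $\|Y_t\|$, $\|Y_tw\|^2$ and $\|Y_t^Tu\|^2$ are all at most $R/b$, for any sign vectors $u,w$. The player applies Claim 10 with $\eta=\delta^2b/R$ and outputs $p_t=\pi_t/\delta$. With $u=\beta\otimes\beta$ and $w=\gamma\otimes\gamma$, summing over its rounds gives
$$\sum_tc_tp_t\ \ge\ \frac1\delta\sum_tc_tu^TY_tw-\delta K-\frac{RM^2\ln(2M^2)}{\delta^3b}.$$
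The last term is $O(\delta^{-3}N^{d/2}\log^2K)$.

For one batch let $V=\sum_tc_t\beta_{j_t}\gamma_{l_t}$. Summing over this batch,
$$\frac1\delta\sum_tc_tu^TY_tw=\frac{V^2-\sum_tc_t^2}{2\delta b}\ \ge\ |V|-\frac{\delta b}2-\frac1{2\delta}\ \ge\ \alpha_iV-\delta b.$$
There are at most $N+K/b$ batches, so the losses $\delta b$ add up to at most $\delta K+2\delta^{-1}N^{d/2}$. Adding the regrets of the three players proves the claim. □

**Proof of Lemma 1:** Identify $\Sigma^d$ with a boolean cube, and expand $\phi_t=\sum_\chi\hat\phi_t(\chi)\chi$ in its $A$ characters. Each character is a product of $d$ signs, one for each argument, and $|\hat\phi_t(\chi)|\le1$.

LOC runs one player of Claim 11 for each $\chi$, with $\delta=1/(8CA)$. It computes $\sum_\chi\hat\phi_t(\chi)p_{t,\chi}$ to within $1/4$ and predicts the sign of the result. It then passes $c_{t,\chi}=y_t\hat\phi_t(\chi)$ to player $\chi$.

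A wrong prediction implies $\sum_\chi c_{t,\chi}p_{t,\chi}\le1/4$. If all predictions are wrong, summing Claim 11 over $\chi$ gives
$$\sum_ty_t\,\phi_t\big(\sigma_1(i_{t,1}),\ldots,\sigma_d(i_{t,d})\big)\ \le\ \frac K4+\frac K8+512C^4A^4N^{d/2}\log^2K\ \le\ \frac K2$$
for $c_0=4096C^4$. Every term on the left is $\pm1$, so at least $K/4$ of them equal $-1$.

The matrices $S_t$ are rational and are computed exactly. They have dimension $poly(K)$ and norm at most $K$. A truncated Taylor series therefore gives their exponentials to the required accuracy in time $poly(K)$. □
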